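# Dimension-free stability of ℓ₁ minimization at typical data, for every matrix with randomly rescaled columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the minimum ℓ₁-norm solution of $Ax=y$ is always unique, it is a Lipschitz function of $y\in\mathbb R^n$, but the Lipschitz constant can be arbitrarily large. We show that dimension-free estimates hold at typical data for every matrix, once its columns are multiplied by independent factors $e^{\theta_j}$, with $\theta_j$ Laplace of scale $\delta\le 1/4$. Perturbations are adversarial. They are measured in the norm whose unit ball is the convex hull of the signed columns.

At a uniformly distributed point of this polytope, perturbations of size $\varepsilon$ move the solution by $O((\varepsilon/\delta)^{1/3})$ in ℓ₁. This holds on average, and also outside an event of probability $O(e^{-c\varepsilon^2n})$. We then consider a signal with any prescribed support and signs, whose magnitudes are independent and have enough mass near zero. For such a signal, exact recovery implies stable recovery, with a relative error of order $(\varepsilon/\delta)^{1/2}$ in probability. The constants are absolute, and both exponents are optimal.

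**Keywords:** ℓ₁ minimization, identifiable vectors, stability, random polytopes, smoothed analysis.

## 1 Introduction

### 1.1 Recovery and stability

Let $A$ be an $n\times p$ matrix of rank $n$, with columns $a_j$. From observations $y\in\mathbb R^n$, one recovers data by solving

$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=y. \tag{1}$$

The optimal value $N(y)$ is a norm on $\mathbb R^n$, with unit ball $\mathcal B=\mathrm{conv}(\pm a_j)$. A vector $x_0$ is *identifiable* if it is the only solution of (1) for $y=Ax_0$.

Dossal [10] characterized the identifiable vectors under a genericity condition called (UC). It requires $|\langle a_j,A_I^{+t}\sigma\rangle|\ne1$ whenever the columns of $A_I$ are independent, $\sigma\in\{\pm1\}^I$ and $j\notin I$. Under (UC), problem (1) has a unique solution $\varphi(y)$ for every $y$, and $\varphi$ is Lipschitz. He pointed out that his proof gives no control of the constant, although experiments show real stability most of the time. The purpose of this paper is to turn that observation into theorems.

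**Definition 1.** For $\eta>0$, let

$$\mathrm{osc}(y,\eta)=\sup\{\|\varphi(y')-\varphi(y)\|_1:\ N(y'-y)\le\eta\},$$

$$\Delta(y,\eta)=\sup\{\|x-\varphi(y)\|_1:\ Ax=y,\ \|x\|_1\le N(y)+\eta\}.$$

The first quantity measures sensitivity to noise. The second measures how far a nearly optimal point can be from the solution. The condition $N(y'-y)\le\eta$ means that $y'=y+Ae$ with $\|e\|_1\le\eta$. In that case $\varphi(y')-e$ is feasible for $y$ and has norm at most $N(y)+2\eta$, so

$$\mathrm{osc}(y,\eta)\le\Delta(y,2\eta)+\eta. \tag{2}$$

**Notations.** We write $s_+=\max(s,0)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $C,c$ denote positive constants. They are absolute, except in Section 4.1 and Appendix B.

### 1.2 State of affairs

#### 1.2.1 Bounds for a given matrix

Solutions of linear programs are Lipschitz in the right-hand side [18], and every identifiable vector is recovered at a linear rate in the noise level [12]. Explicit local Lipschitz constants for the Lasso are given in [4]. These constants involve inverses of submatrices or the margin of a dual certificate. Neither is controlled for a general matrix.

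#### 1.2.2 Compressed sensing

Restricted isometry and quotient properties give dimension-free error bounds for sufficiently sparse signals [6, 24]. They do not reach all identifiable vectors. For other signals, the error bound contains a sparse approximation term that does not vanish with the noise. It therefore gives no modulus of continuity at a generic $y$, where $\varphi(y)$ has $n$ nonzero entries.

#### 1.2.3 Gaussian matrices

For Gaussian matrices with $n$ proportional to $p$, the noise sensitivity is finite below the recovery threshold and diverges there [9]. The asymptotic risk of (1) on noisy data is also known [17]. A nonrigorous cavity calculation [21] predicts that the behaviour at the threshold depends on the density of small entries in the signal. These analyses rely on the independence of the matrix entries.

### 1.3 Contributions

We use a quantitative form of genericity in which only the lengths of the columns are random.

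**Definition 2.** Let $\bar A$ be any $n\times p$ matrix of rank $n$, and let $0<\delta\le1/4$. The *δ-rescaling* of $\bar A$ is

$$A=\bar A\,\mathrm{diag}(e^{\theta_1},\dots,e^{\theta_p}),$$

where the $\theta_j$ are independent with density $e^{-|s|/\delta}/(2\delta)$.

Solving (1) for $A$ amounts to minimizing the weighted norm $\sum e^{-\theta_j}|x_j|$ for $\bar A$. The rescaling preserves zeros, coherence and spark. Conditioning on all the factors but one shows that (UC) holds almost surely.

Our main result concerns a typical right-hand side.

**Theorem 1.** *Let $A$ be the δ-rescaling of any matrix of rank $n$. Given $A$, let $y$ be uniformly distributed in $\mathcal B$. Let $0<\varepsilon\le1$, and let $X$ be either $\mathrm{osc}(y,\varepsilon)$ or $\Delta(y,\varepsilon)$. Then*

$$\mathbb E X\le C(\varepsilon/\delta)^{1/3}\qquad\text{and}\qquad \mathbb P\big(X>C(\varepsilon/\delta)^{1/3}\big)\le Ce^{-c\varepsilon^2n}.$$

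The number of columns does not appear, and no sparsity or conditioning is assumed.

The second result shows that identifiability alone usually implies stability.

**Theorem 2.** *Let $A$ be the δ-rescaling of any matrix of rank $n$. Fix a nonempty support $I$ and signs on $I$, and let $x_0$ have this support and these signs. Assume that, given $\theta$, the magnitudes $|x_0(i)|$ are independent and satisfy*

$$\mathbb P\big(|x_0(i)|\le\tau m_i\mid\theta\big)\ge\tau\qquad(0\le\tau\le1/2)$$

*for some scales $m_i>0$, which may depend on $\theta$. Put $M=\sum_{i\in I}m_i$. For $\varepsilon>0$, let $X$ be either $\mathrm{osc}(Ax_0,\varepsilon M)$ or $\Delta(Ax_0,\varepsilon M)$. Then, for $0<r\le1$,*

$$\mathbb P\big(x_0\text{ is identifiable for }A\text{ and }X>rM\big)\le\frac{C\varepsilon}{\delta r^2}.$$

Magnitudes that are half-normal, exponential or uniform on $[0,m_i]$ satisfy the assumption with $M\asymp\mathbb E\|x_0\|_1$, whatever their scales. Since the scales may depend on $\theta$, the theorem also covers a signal that is drawn independently of the weights, measured by $\bar A$, and decoded by weighted ℓ₁ minimization.

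Neither exponent can be improved.

**Theorem 3.** *Fix $\delta\in(0,1/4]$. There is $c_\delta>0$ such that the following hold for every $0<\varepsilon\le c_\delta$.*

1. *For some matrix $\bar A$ in Theorem 1, $\mathrm{osc}(y,\varepsilon)\ge c_\delta\,\varepsilon^{1/3}$ with probability at least $1/2$.*
2. *For some $\bar A$ and $x_0$ in Theorem 2, with probability at least $1/3$, $x_0$ is identifiable and $\mathrm{osc}(Ax_0,\varepsilon M)\ge\sqrt\varepsilon\,M/3$.*

Three restrictions should be kept in mind. Theorem 1 concerns the uniform law on $\mathcal B$, and makes no claim for other laws such as Gaussian $y$. The rescaling may change which vectors are identifiable. We do not claim that the dependence on $\delta$ is optimal. Note that a small multiple of $1/\log p$ as the value of $\delta$ makes all the factors close to 1 with high probability, at only a logarithmic cost.

### 1.4 Relation to prior work

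Theorems 1 and 2 are statements of smoothed analysis [22], with $p$ random parameters instead of $np$. Random weights in an ℓ₁ penalty also appear in the randomized Lasso [19].

For random costs over 0/1 polytopes, isolation lemmas [3] and stability radii [11] show that the optimum stays exactly the same under small perturbations. The allowed size of those perturbations shrinks with the dimension. Here it does not, and the optimum is allowed to move.

The smallness of $\Delta$ is a quantitative form of Aldous's asymptotic essential uniqueness [1]. A version for much smaller windows is studied in [7]. Aldous and Percus [2] predicted a cubic relation between excess cost and distance for random matchings and tours. Theorem 1 proves one side of such a relation for every matrix, and Theorem 3 shows that it is attained.

Several tools are borrowed. The density $e^{-N}$ is that of the $K$-norm mechanism [13]. The use of exponential perturbations is in the spirit of [14]. Lemma 2 is classical symmetrization and contraction [16], used as in the small-ball method [20].

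## 2 Geometric insight

### 2.1 The tiling by cones

We use the polytope description of [8, 10]. Under (UC), each facet of $\mathcal B$ is a simplex $\mathrm{conv}(\sigma_ia_i:i\in I)$ with $|I|=n$. The cones over the facets tile $\mathbb R^n$. On such a cone, $\varphi(y)$ equals $A_I^{-1}y$ on $I$ and vanishes elsewhere.

Suppose that $y$ has density $e^{-N(y)}/Z$, where $Z=n!\,\mathrm{vol}\,\mathcal B$. A linear change of variables on each cone gives two facts.

- Each facet is selected with probability proportional to the volume of its convex hull with the origin.
- Given the facet, the magnitudes of the $n$ nonzero entries of $\varphi(y)$ are independent standard exponential variables.

### 2.2 Example in two dimensions

Some rescaling is necessary. Let the $\pm a_j$ be the vertices of a regular $2p$-gon, with $p\ge4$. Condition (UC) holds. Rotating $y\in\mathcal B$ by $2\pi/p$ changes it by $O(1/p)$ and gives a solution with a disjoint support. Hence $\mathrm{osc}(y,C/p)\ge2N(y)$ at every point of $\mathcal B$. Letting $p$ grow, we see that neither theorem has an analogue under (UC) alone.

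### 2.3 The two costs of a displacement

Let $z$ have support $I$ and signs $\sigma$. For $v\in\mathbb R^p$, put $g_i(v)=\sigma_iv_i$ for $i\in I$ and $g_j(v)=|v_j|$ for $j\notin I$. Checking each coordinate gives

$$\|z+v\|_1-\|z\|_1=\sum_jg_j(v)+2\sum_{i\in I}\big(-g_i(v)-|z_i|\big)_+, \tag{3}$$

$$\|v\|_1=\sum_jg_j(v)+2\sum_{i\in I}\big(-g_i(v)\big)_+. \tag{4}$$

By (3), $z$ is identifiable exactly when $\sum_jg_j(v)>0$ on $\ker A\setminus\{0\}$. In that case both terms of (3) are nonnegative on $\ker A$. The first is the slope of the norm in the direction $v$, and it may be tiny. The second is the price of pushing entries through zero, and it is the source of stability.

Define

$$V(z,\eta)=\{v\in\ker A:\ \|z+v\|_1\le\|z\|_1+\eta\}.$$

By (3), this set grows with the magnitudes $|z_i|$ when the signs are fixed. In particular $\Delta(\rho y,\eta)$ is nondecreasing in $\rho>0$. Also $\Delta(\rho y,\rho\eta)=\rho\Delta(y,\eta)$.

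## 3 Stability for every matrix

### 3.1 Strategy of proof

Both proofs have two parts. The random rescaling makes the set of cheap displacements thin, in the sense that none of them correlates well with a sparse random sign vector. The small entries of the solution then form a random set of obstacles. A long vector from a thin set cannot avoid these obstacles, so it pays the second term of (3).

Throughout, $b_1,\dots,b_p$ are independent of each other and of everything else. Each takes the values $\pm1$ with probability $q/2$ each, and the value $0$ otherwise. For $0<\lambda\le\delta/2$, put

$$\zeta_j=-\log(1-\lambda b_j).$$

Replacing $\theta$ by $\theta+\zeta$ turns a solution $x$ of $Ax=y$ into the solution $((1-\lambda b_j)x_j)_j$ of the new system. The first lemma says that this change is of second order in law.

**Lemma 1.** *If $F:\mathbb R^p\to\mathbb R$ is $L$-Lipschitz for $\|\cdot\|_\infty$, then*

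$$\mathbb EF(\theta+\zeta)-\mathbb EF(\theta)\le2Lq\lambda^2/\delta.$$

**Lemma 2.** *Let $V$ be compact, let $g:V\to\mathbb R^p$ and $a:V\to\mathbb R$ be continuous, and let $\psi_1,\dots,\psi_p$ be 1-Lipschitz. If the $\chi_j$ are independent Bernoulli variables of mean $q$, then*

$$\mathbb E\sup_{v\in V}\Big[\sum_j(q-\chi_j)\psi_j(g_j(v))-2a(v)\Big]\le2\,\mathbb E\sup_{v\in V}\big[\langle b,g(v)\rangle-a(v)\big].$$

Both lemmas are proved in Appendix A.

### 3.2 Proof of Theorem 1

By (2), it suffices to treat $\Delta(y,\varepsilon)$ for $0<\varepsilon\le2$. Since $\Delta(y,\varepsilon)\le2+\varepsilon$ on $\mathcal B$, we may assume $\varepsilon\le\delta/4$. Set

$$t=(\varepsilon/2\delta)^{1/3}\le\tfrac12,\qquad\eta=\delta t^3n=\varepsilon n/2,\qquad\lambda=\delta t,\qquad q=1-e^{-t}\in[t/2,t].$$

**Step 1: sampling in two stages.** Given $\theta$, draw $\tilde y$ with density $e^{-N}/Z$. Let $\tilde z=\varphi(\tilde y)$, with support $I$ and signs $\sigma$. Draw independent standard exponential variables $\xi_1,\dots,\xi_p$, and define

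$$z_i=\sigma_i\min(|\tilde z_i|,\xi_i)\ \text{ for } i\in I,\qquad z_j=0\ \text{ for } j\notin I.$$

Then $z$ is identifiable. By Section 2.1, given $\theta$, the vector $Az$ has the law of $\tilde y/2$. Moreover

$$V(z,\eta)\subset V:=V(\tilde z,\eta),$$

and $V$ is independent of $\xi$.

The vector $\tilde y$ has the law of $\Gamma y$, where $y$ is uniform in $\mathcal B$ and $\Gamma$ is an independent Gamma variable of shape $n+1$. The event $\{\Gamma\ge n\}$ has probability at least $1/2$, and on it

$$\Delta(\Gamma y/2,\eta)\ge(n/2)\,\Delta(y,\varepsilon).$$

It is therefore enough to bound $\Delta(Az,\eta)$ by $Ctn$, in expectation and with the stated probability.

**Step 2: the set $V$ is thin.** Let

$$W=\mathbb E_b\sup_{v\in V}\langle b,g(v)\rangle.$$

Write $N'$ and $Z'$ for the norm and the normalizing constant associated with $\theta+\zeta$. For $v\in V$, the coordinatewise form of (3) gives

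$$N'(\tilde y)\le\sum_j(1-\lambda b_j)|\tilde z_j+v_j|\le N(\tilde y)+\eta-\lambda\sum_jb_j|\tilde z_j|-\lambda\langle b,g(v)\rangle+\lambda\eta.$$

Taking the supremum in $v$ and the mean in $b$, we get

$$\lambda W\le2\eta+\mathbb E_b[N(\tilde y)-N'(\tilde y)].$$

Put $\Phi(\theta)=\mathbb E_b\log(Z'/Z)$. For fixed $\theta$ and $b$, the mean of $e^{N(\tilde y)-N'(\tilde y)}$ is exactly $Z'/Z$. Jensen's inequality in $b$ then gives

$$\mathbb E\big[\exp(\lambda W-2\eta-\Phi(\theta))\ \big|\ \theta\big]\le1. \tag{5}$$

Changing each $\theta_j$ by at most $h$ gives a polytope between $e^{-h}\mathcal B$ and $e^h\mathcal B$. So $\log Z$ is $n$-Lipschitz for $\|\cdot\|_\infty$, whatever the value of $p$. Lemma 1 yields

$$\mathbb E\Phi\le2nq\lambda^2/\delta\le2\eta.$$

Together with (5), this gives $\mathbb EW\le4\eta/\lambda=4t^2n$.

**Step 3: the obstacles.** Let $\chi_j=\mathbf 1\{\xi_j\le t\}$ and $\psi(s)=\min\big((-s-t)_+,\,2/t\big)$. Define

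$$S=\sup_{v\in V}\sum_{i\in I}(q-\chi_i)\,\psi(g_i(v)),\qquad D=\sum_{i\in I}\big(|\tilde z_i|-2/t\big)_+.$$

Lemma 2, with $a=0$ and $\psi_j=0$ off $I$, gives $\mathbb E_\xi S\le2W$.

Let $v\in V(z,\eta)$. If $\chi_i=1$ then $|z_i|\le t$, so (3) gives $\sum_{i\in I}\chi_i\psi(g_i(v))\le\eta/2$. Hence

$$q\sum_{i\in I}\psi(g_i(v))\le\eta/2+S.$$

For each $i\in I$ we also have

$$(-g_i)_+\le t+\psi(g_i)+(-g_i-|\tilde z_i|)_++(|\tilde z_i|-2/t)_+.$$

The third terms sum to at most $\eta/2$, by (3) applied to $\tilde z$. Inserting these bounds in (4), we obtain

$$\Delta(Az,\eta)\le2\eta+2tn+2D+\frac{\eta+2S}{q}. \tag{6}$$

Now $\mathbb ES\le8t^2n$ and $\mathbb ED=ne^{-2/t}\le t^2n/4$. Therefore $\mathbb E\Delta(Az,\eta)\le Ctn$.

**Step 4: the probability bound.** We use the following inequality for independent Laplace variables of scale $\delta$ [5]. If a Lipschitz function $F$ satisfies $\|\nabla F\|_2\le\alpha$ and $\|\nabla F\|_\infty\le\beta$ almost everywhere, then

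$$\mathbb P(F\ge\mathbb EF+s)\le\exp\Big(-c\min\Big(\frac{s^2}{\delta^2\alpha^2},\frac{s}{\delta\beta}\Big)\Big).$$

For almost every $\theta$, minimizers are unique, so $\partial N(y)/\partial\theta_j=-|\varphi(y)_j|$. It follows that

$$\partial_j\log Z=\mathbb E\big[|\tilde z_j|\ \big|\ \theta\big]=\mathbb P(j\in I\mid\theta).$$

These numbers lie in $[0,1]$ and sum to $n$. Thus $\|\nabla\Phi\|_\infty\le1$ and $\|\nabla\Phi\|_2\le\sqrt{2n}$. We now have four estimates.

- By the inequality above, $\Phi\le3\eta$ except with probability $e^{-ct^6n}$.
- By (5), $\lambda W\le3\eta+\Phi$ except with probability $e^{-\eta}$.
- The variable $S$ depends on $n$ of the $\chi_i$, and each changes it by at most $2/t$. By the bounded differences inequality, $S\le2W+t^2n$ except with probability $e^{-t^6n/2}$.
- Since $\mathbb Ee^{D/2}=(1+e^{-2/t})^n$, we have $D\le t^2n$ except with probability $e^{-t^2n/4}$.

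When all four hold, (6) gives $\Delta(Az,\eta)\le Ctn$. As $t^6\ge\varepsilon^2$ and $\eta=\varepsilon n/2$, the total exceptional probability is at most $Ce^{-c\varepsilon^2n}$. ∎

### 3.3 Proof of Theorem 2

By (2), it again suffices to treat $\Delta$, because the bound is trivial for $\varepsilon>r/2$. We may assume $\ker A\ne\{0\}$. After dividing $x_0$ by $M$, we may also assume $M=1$. Set

$$q=r/6,\qquad\lambda=5\varepsilon/q^2.$$

If $\lambda>\delta/2$, the claimed bound exceeds 1 for a suitable $C$. So assume $\lambda\le\delta/2$.

**Step 1: the cheap directions are thin.** Let $g$ be associated with the fixed support and signs, and put

$$F(\theta)=\max_{v\in\ker A,\ \|v\|_1=1}\Big(-\sum_jg_j(v)\Big),$$

$$H=\max_{v\in\ker A,\ \|v\|_1=1}\Big(\lambda\langle b,g(v)\rangle-\sum_jg_j(v)\Big)_+.$$

The vector $x_0$ is identifiable exactly when $F<0$.

The vectors of $\ker A$ have the form $v_j=e^{-\theta_j}\bar v_j$ with $\bar v\in\ker\bar A$. For fixed $\bar v$, the ratio $-\sum_jg_j(v)/\|v\|_1$ is an average of fixed signs, with weights proportional to $|\bar v_j|e^{-\theta_j}$. Its derivative along a direction of sup norm 1 is a covariance of two variables bounded by 1. Hence $F$ and $F_+$ are 1-Lipschitz for $\|\cdot\|_\infty$.

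For $v\in\ker A$ with $\|v\|_1=1$, put $U=\sum_jb_jg_j(v)$ and $Y=\sum_jb_j|g_j(v)|$. Then

$$F(\theta+\zeta)\ge\frac{-\sum_jg_j(v)+\lambda U}{1-\lambda Y},$$

and the denominator lies in $[1/2,3/2]$.

If $F(\theta)<0$, this gives $F_+(\theta+\zeta)-F_+(\theta)\ge2H/3$.

If $F(\theta)\ge0$, take a maximizer $v$ for $F(\theta)$. We have $\mathbb E_b(1-\lambda Y)^{-1}\ge1$, $\mathbb E_bU=0$ and $\mathbb E_b|UY|\le q$. Therefore

$$\mathbb E_bF_+(\theta+\zeta)\ge F(\theta)+\lambda^2\,\mathbb E_b\frac{UY}{1-\lambda Y}\ge F_+(\theta)-2q\lambda^2.$$

Combining the two cases with Lemma 1 for $F_+$, we get

$$\mathbb E\big[H\,\mathbf 1\{F<0\}\big]\le6q\lambda^2/\delta. \tag{7}$$

**Step 2: the obstacles.** Given $\theta$, and using extra randomness if needed, choose independent Bernoulli variables $\chi_i$ of mean $q$ such that $\chi_i=1$ implies $|x_0(i)|\le qm_i$. Let $\psi_i(s)=(-s-qm_i)_+$, and define

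$$S=\sup_{v\in\ker A,\ \|v\|_1\le r}\Big[\sum_{i\in I}(q-\chi_i)\psi_i(g_i(v))-\frac2\lambda\sum_jg_j(v)\Big]\ \ge0.$$

Lemma 2 gives $\mathbb E[S\mid\theta]\le(2r/\lambda)\,\mathbb E_bH$. By (7),

$$\mathbb E\big[S\,\mathbf 1\{F<0\}\big]\le72q^2\lambda/\delta.$$

Suppose that $x_0$ is identifiable and $\Delta(Ax_0,\varepsilon)>r$. By convexity, some $v\in V(x_0,\varepsilon)$ has $\|v\|_1=r$. By (3),

$$\sum_jg_j(v)\le\varepsilon\qquad\text{and}\qquad\sum_{i\in I}\chi_i\psi_i(g_i(v))\le\varepsilon/2.$$

By (4), $\sum_{i\in I}(-g_i(v))_+\ge(r-\varepsilon)/2\ge2q$, and so $\sum_{i\in I}\psi_i(g_i(v))\ge q$. It follows that

$$S\ge q^2-\varepsilon/2-2\varepsilon/\lambda\ge q^2/2.$$

By Markov's inequality, this event has probability at most $144\lambda/\delta=C\varepsilon/(\delta r^2)$. ∎

## 4 Optimality of the exponents

This section proves Theorem 3.

### 4.1 The exponent 1/3

Here constants may depend on $\delta$, and $n$ is large. Let $p=4n$. Let $G$ be an $n\times p$ standard Gaussian matrix and $\gamma\in\mathbb R^p$ an independent standard Gaussian vector. Put

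$$N_0(w)=\min\Big\{\sum_je^{-\theta_j}|x_j|:\ Gx=w\Big\},\qquad Z_0=\int e^{-N_0}.$$

**Lemma 3.** *Fix $\Lambda,\alpha>0$. Given $(G,\theta,\gamma)$, draw $w$ with density $e^{-N_0}/Z_0$. There is $c=c(\Lambda,\alpha,\delta)>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn^{2/3}}$. If $x$ and $x'$ solve $Gx=w$, both have weighted norm at most $N_0(w)+\Lambda$, and $|\langle\gamma,x-x'\rangle|\ge\alpha\sqrt n$, then $\|x-x'\|_2\ge cn^{1/6}$.*

The proof is in Appendix B. For a small constant $\kappa$, chosen below, let

$$\bar A=\begin{pmatrix}G&0\\ \gamma^t&\kappa\sqrt n\end{pmatrix}.$$

Write the points of $\mathbb R^{n+1}$ as $(w,\tau)$, so that $N_0(w)=\min_\tau N(w,\tau)$. Draw $(w,\tau)$ with density $e^{-N}/Z$. Then draw $\tau'$ independently from the same conditional law given $w$.

**The two points are nearly optimal for $N_0$.** Let $f$ be a coercive convex function on $\mathbb R$ with minimum $0$ at $\tau_0$. Then $f(\tau)\le(\tau-\tau_0)f'(\tau)$, and integration by parts gives $\int fe^{-f}\le\int e^{-f}$. So with $\Lambda=20$, both $N(w,\tau)$ and $N(w,\tau')$ are at most $N_0(w)+\Lambda$ with probability at least $0.9$.

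**The two points are far apart.** Put

$$L(w)=\int e^{N_0(w)-N(w,\tau)}\,d\tau.$$

The conditional density of $\tau'$ is at most $1/L(w)$, and $\mathbb E[1/L(w)\mid A]=Z_0/Z$.

Let $N_1\ge N$ and $Z_1\le Z$ correspond to the matrix without its last column. With probability $1-o(1)$, at least $1.9n$ of its columns have $\theta_j\ge0$, and the Gaussian submatrix they index has smallest singular value at least $c\sqrt n$. So the rotation-invariant event $\mathcal E=\{N_1\le C\|\cdot\|_2\}$ has probability $1-o(1)$.

Integrating along each vertical line gives $2Z_0=\int|\partial_\tau N_1|\,e^{-N_1}$. On $\mathcal E$ we have $\|\nabla N_1\|_2\le C$, and the law of $N_1$ is rotation invariant. Therefore

$$\mathbb E[\mathbf 1_{\mathcal E}Z_0/Z]\le\mathbb E[\mathbf 1_{\mathcal E}Z_0/Z_1]\le C/\sqrt n. \tag{8}$$

Hence there is $\alpha>0$, independent of $\kappa$, such that $|\tau-\tau'|\ge2\alpha\sqrt n$ with probability at least $0.9-o(1)$.

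**Lemma 3 applies.** The law of $w$ has density $L(w)Z_0/Z$ with respect to the law in Lemma 3. By (8), $Z_0/Z\le1$ with probability $1-o(1)$.

Let $R$ be the largest absolute entry in the last row of $A$. Since $N(w,\tau)\ge|\tau|/R$, we have $L(w)\le2R(N_0(w)+1)$. Under the law of Lemma 3, $N_0(w)$ is a Gamma variable of shape $n$ independent of $A$, and $\mathbb ER^2\le Cn$. Thus $L$ has a polynomially bounded second moment. By Cauchy–Schwarz, the conclusion of Lemma 3 holds with probability $1-o(1)$ for our $w$ as well.

**Conclusion.** Assume the events above, and also $|\theta_{p+1}|\le1$, which has probability at least $0.98$. By convexity, we can move $\tau'$ towards $\tau$ until $|\tau-\tau'|=2\alpha\sqrt n$, while keeping $N(w,\tau')\le N_0(w)+\Lambda$.

Consider $\varphi(w,\tau)$ and $\varphi(w,\tau')$. Their first $p$ entries cost at least $N_0(w)$, so their last entries are at most $\Lambda$ in absolute value. Multiply their first $p$ entries by $e^{\theta_j}$ to obtain solutions $x,x'$ of $Gx=w$. With $\kappa=\alpha/(6\Lambda)$, the last equation gives $|\langle\gamma,x-x'\rangle|\ge\alpha\sqrt n$. So $v=x-x'$ satisfies $\|v\|_2\ge cn^{1/6}$.

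By Kashin's theorem [15], with probability $1-o(1)$ every $v\in\ker G$ satisfies $\|v\|_1\ge c_1\sqrt p\,\|v\|_2$. For a small constant $c_2$, with probability $1-o(1)$, fewer than $c_1^2p/4$ of the weights $e^{-\theta_j}$ are below $c_2$. Cauchy–Schwarz on those indices gives

$$\|\varphi(w,\tau)-\varphi(w,\tau')\|_1\ge\sum_je^{-\theta_j}|v_j|\ge\tfrac12c_1c_2\sqrt p\,\|v\|_2\ge cn^{2/3}.$$

On the other hand, the last column shows that $N(0,\tau-\tau')\le6\alpha/\kappa=36\Lambda$.

Finally, $(w,\tau)$ has the law of $\Gamma y$, with $y$ uniform in $\mathcal B$ and $\Gamma\in[n/2,2n]$ with probability $1-o(1)$. Therefore

$$\mathrm{osc}(y,72\Lambda/n)\ge cn^{-1/3}$$

with probability at least $1/2$. By Fubini's theorem, the same holds for some fixed $(G,\gamma)$. Taking $n=\lceil72\Lambda/\varepsilon\rceil$ proves the first assertion.

### 4.2 The exponent 1/2

Let $k$ be even, $\beta=2\sqrt\varepsilon$ and $\rho=\beta/4$. Choose a $k\times(k+1)$ matrix $\bar A$ whose kernel is spanned by

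$$\bar v=(1,-1,\dots,1,-1,\beta k).$$

Then $\ker A$ is spanned by $v=(e^{-\theta_j}\bar v_j)_j$. Let the first $k$ entries of $x_0$ be independent and uniform on $[0,1]$, and let the last be $0$. We may take $M=k$.

Condition on a value $\theta_{k+1}\in[0,\log2]$. This range has probability at least $15/32$. As $k\to\infty$ we have $\sum_{i\le k}v_i=o(k)$, so $x_0$ is identifiable with probability tending to 1.

Let $e$ have last entry $-\rho v_{k+1}$ and all other entries zero. Then $\|e\|_1\le\varepsilon k$. By the law of large numbers, the convex function $s\mapsto\|x_0+e+sv\|_1/k$ converges pointwise to

$$f(s)+\beta e^{-\theta_{k+1}}|s-\rho|,\qquad f(s)=\tfrac12+\mathbb E\big(|s|e^{-\theta_1}-x_0(1)\big)_+.$$

The function $f$ is even and convex. For $0\le s\le\rho$,

$$f'(s)\le s\,\mathbb Ee^{-2\theta_1}\le4s/3\le\beta/3<\beta e^{-\theta_{k+1}}.$$

So the limit has the unique minimizer $s=\rho$, and the minimizers converge to it. Since $\mathbb Ee^{-\theta_1}\ge1$, we get, with probability tending to 1,

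$$\|\varphi(A(x_0+e))-x_0\|_1\ge(1-o(1))\rho k=(1-o(1))\sqrt\varepsilon\,k/2.$$

Taking $k$ large proves the second assertion. ∎

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Let $m=1/\delta$. The coefficient of $s^k$ in $(1-s)^{\pm m}$ is at most $m^k$ in absolute value, and $m\lambda\le1/2$. The odd moments of $b_j$ vanish. Therefore

$$\mathbb Ee^{\pm\zeta_j/\delta}\le1+2qm^2\lambda^2\le e^{h/\delta},\qquad h=2q\lambda^2/\delta.$$

Write $\theta_j=E-E'$, with $E$ and $E'$ independent exponential variables of mean $\delta$. For every real $s$,

$$\mathbb P(E\pm\zeta_j>s)\le\min\big(1,\ e^{-s/\delta}\,\mathbb Ee^{\pm\zeta_j/\delta}\big)\le\mathbb P(E+h>s).$$

Apply this to $E+\zeta_j$ and to $E'-\zeta_j$. It shows that $\theta_j+\zeta_j$ lies between $\theta_j-h$ and $\theta_j+h$ in the stochastic order. The quantile coupling in each coordinate then gives a copy $\theta'$ of $\theta$ with $\|\theta+\zeta-\theta'\|_\infty\le h$. The lemma follows. ∎

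**Lemma 2.** Write $q=\mathbb E\chi_j'$, where $\chi'$ is an independent copy of $\chi$, and apply Jensen's inequality. Multiplying each $\chi_j'-\chi_j$ by an independent uniform sign $\epsilon_j$ does not change the law. Splitting the supremum in two bounds the left side by

$$2\,\mathbb E\sup_v\Big[\sum_j\epsilon_j\chi_j\psi_j(g_j(v))-a(v)\Big].$$

Now condition on $\chi$ and remove the functions $\psi_j$ one at a time. For any bounded function $R$ on $V$,

$$2\,\mathbb E_{\epsilon_j}\sup_v\big[R+\epsilon_j\psi_j(g_j)\big]\le\sup_{v,v'}\big[R(v)+R(v')+|g_j(v)-g_j(v')|\big]=2\,\mathbb E_{\epsilon_j}\sup_v\big[R+\epsilon_jg_j\big].$$

Finally, $(\epsilon_j\chi_j)_j$ has the law of $b$. ∎

## Appendix B. Proof of Lemma 3

Let $t=(2\Lambda/p)^{1/3}$ and $k=\lceil atp\rceil$, where $a\ge1$ is a large constant chosen at the end. The constants $C$ below do not depend on $a$.

Let $I$ index the facet selected by $w$, and let $J$ be its complement. Let $d$ be the normal to this facet with $\langle d,w\rangle=N_0(w)$. Write $G_j$ for the columns of $G$. For $j\in J$, define

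$$s_j=e^{-\theta_j}-|\langle d,G_j\rangle|>0,\qquad\omega_j=\min\big(1,(t/s_j)^{3/2}\big).$$

The weighted norm of a solution $x$ exceeds $N_0(w)$ by at least $\sum_Js_j|x_j|$. So $v=x-x'\in\ker G$ satisfies

$$\sum_{j\in J}s_j|v_j|\le t^3p. \tag{9}$$

**Few slacks are small.** Fix a set $Q$ of indices. A facet that uses no column of $Q$ is also a facet of the polytope obtained by deleting those columns. That polytope has smaller volume and does not depend on $\theta_Q$. Each $e^{-\theta_j}$ has density at most $1/(2\delta)$, and $\int_0^\infty\min(1,(t/s)^{3/2})\,ds=3t$. Using Section 2.1 and integrating over $\theta_Q$, we get

$$\mathbb E\Big[\mathbf 1\{Q\subset J\}\prod_{j\in Q}\omega_j\Big]\le\Big(\frac{3t}{2\delta}\Big)^{|Q|}.$$

Summing over $Q$ gives $\mathbb E\prod_J(1+\omega_j)\le e^{Ctp}$. Hence, except with probability $e^{-tp}$,

$$\sum_{j\in J}\omega_j\le Ctp. \tag{10}$$

**A low-rank approximation.** Szarek [23] proved that the $l$-th smallest singular value of an $n\times n$ standard Gaussian matrix is at least $cl/\sqrt n$, except with probability $Ce^{-cl^2}$. So for a fixed set $I$, except with probability $Ce^{-ck^2}$, we can write $G_I^{-1}=R_1+R_2$ with

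$$\mathrm{rank}\,R_1\le k,\qquad\|R_2\|\le C\sqrt n/k,\qquad\|R_2\|_F^2\le Cn/k.$$

Given $G_I$, the events $\|R_2G_j\|_2>C\sqrt{n/k}$, for $j\notin I$, are independent. By Gaussian concentration, each has probability at most $e^{-k}$. More than $k$ of them occur with probability at most $2^pe^{-k^2}$. Since $k^2\asymp n^{4/3}$, a union bound covers all sets $I$, except with probability $e^{-n}$.

Let $T:\mathbb R^J\to\ker G$ be the map that recovers a kernel vector from its entries on $J$. Its $I$ block is $-G_I^{-1}G_J$. We have shown that $T$ is the sum of a matrix of rank at most $2k$ and a matrix whose columns have squared norm at most $C/(at)$.

Multiply on the right by $\Omega^{1/2}$, where $\Omega=\mathrm{diag}(\omega_j)$, and use (10). Then move the top $k$ singular directions of the second matrix into the first. This gives $T\Omega^{1/2}=W_1+W_2$ with

$$\mathrm{rank}\,W_1\le3k,\qquad\|W_2\|_F^2\le Cp/a,\qquad\|W_2\|\le C/(a\sqrt t).$$

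**Decomposition of $v$.** Let

$$Q=\{j\in J:\ s_j>t,\ |v_j|>t^{3/2}s_j^{-1/2}\}.$$

By (9), $\sum_Q\sqrt{s_j/t}\le tp$, and in particular $|Q|\le tp$. By (10), the number of subsets of $\{j:s_j>t\}$ satisfying this inequality is at most

$$e^{2tp}\prod_{s_j>t}\big(1+e^{-2\sqrt{s_j/t}}\big)\le e^{2tp}\prod_J(1+\omega_j)\le e^{Ctp}.$$

At most $Ctp$ indices have $s_j\le t$, again by (10). Every other index outside $Q$ satisfies $v_j^2/\omega_j\le s_j|v_j|$. Therefore

$$v=v^1+W_2f,\qquad\|f\|_2\le t^{3/2}\sqrt p,\qquad v^1\in E_Q.$$

Here $E_Q$ is spanned by the range of $W_1$ and by the columns of $T$ with $j\in Q$ or $s_j\le t$. Its dimension is at most $Ck$.

The vector $\gamma$ is independent of these subspaces and of $W_2$. We apply Gaussian concentration and a union bound. Except with probability $2e^{-tp}$, the projection of $\gamma$ on every $E_Q$ has norm at most $C\sqrt k$, and $\|W_2^t\gamma\|_2\le C\sqrt{p/a}$. Consequently

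$$|\langle\gamma,v\rangle|\le C\sqrt k\,\big(\|v\|_2+\|W_2f\|_2\big)+C\sqrt{p/a}\,\|f\|_2\le C\sqrt{atp}\,\|v\|_2+\frac{Ct^{3/2}p}{\sqrt a}.$$

Since $t^{3/2}p=\sqrt{8\Lambda n}$, we can choose $a$ so that the last term is at most $\alpha\sqrt n/2$. Then $|\langle\gamma,v\rangle|\ge\alpha\sqrt n$ forces $\|v\|_2\ge c/\sqrt t\ge cn^{1/6}$. ∎

## References

[1] D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures Algorithms*, 18, 2001.

[2] D. Aldous and A. Percus. Scaling and universality in continuous length combinatorial optimization. *PNAS*, 100, 2003.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35, 2006.

[4] A. Berk, S. Brugiapaglia and T. Hoheisel. LASSO reloaded: a variational analysis perspective with applications to compressed sensing. *SIAM J. Math. Data Sci.*, 5, 2023.

[5] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 107, 1997.

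[6] E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 2006.

[7] S. Chatterjee and S. Ray. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513, 2024.

[8] D. Donoho. Neighborly polytopes and sparse solutions of underdetermined linear equations. Technical report, Stanford University, 2004.

[9] D. Donoho, A. Maleki and A. Montanari. The noise-sensitivity phase transition in compressed sensing. *IEEE Trans. Inform. Theory*, 57, 2011.

[10] C. Dossal. A necessary and sufficient condition for exact recovery by ℓ₁ minimization. Preprint, 2007.

[11] M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

[12] M. Grasmair, M. Haltmeier and O. Scherzer. Necessary and sufficient conditions for linear convergence of ℓ¹-regularization. *Comm. Pure Appl. Math.*, 64, 2011.

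[13] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 71, 2005.

[15] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 41, 1977. For Gaussian kernels, see A. Garnaev and E. Gluskin, *Dokl. Akad. Nauk SSSR*, 277, 1984.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] Y. Li and Y. Wei. Minimum ℓ₁-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502, 2021.

[18] O. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.*, 25, 1987.

[19] N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. B*, 72, 2010.

[20] S. Mendelson. Learning without concentration. *J. ACM*, 62, 2015.

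[21] M. Ramezanali, P. Mitra and A. Sengupta. Critical behavior and universality classes for an algorithmic phase transition in sparse reconstruction. *J. Stat. Phys.*, 175, 2019.

[22] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 2004.

[23] S. Szarek. Condition numbers of random matrices. *J. Complexity*, 7, 1991.

[24] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 10, 2010.
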